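# Dropping Standardized Testing: Sharp Thresholds in Access, Selectivity, and Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A school that requires a test learns more about each applicant but loses some applicants. Garg, Li and Monachou showed, for two groups with Gaussian features and exogenous access barriers, that dropping the test improves diversity, or a group's academic merit, exactly when access is below a threshold. We strengthen this theorem in four ways. First, we compute the thresholds exactly, for general distributions and any number of groups, and add one for the merit of the whole class. Second, with $G$ Gaussian groups, the better policy for a selective school changes at most $2G-1$ times as its capacity varies, and this bound is attained. Third, we extend the theorem to students who choose whether to pay for the test. Merit is then not monotone in cost. A threshold nevertheless exists in every Gaussian environment if and only if the advantaged group's cost is at most half the value of admission. Finally, for any distribution of testing costs, we determine the worst-case merit loss from requiring the test at a selective school in the Gaussian model.

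## 1 Introduction

Many selective colleges have removed their testing requirements in recent years, and some have since restored them. Each decision weighs two effects. A score helps the school recognize strong students, while requiring it keeps some strong students from applying. The same tension arises whenever a selection process asks for evidence that is costly to produce.

**Background.** Garg, Li and Monachou (2020), henceforth GLM, formalize this trade-off. In their model, a Bayesian school observes independent Gaussian signals of skill, and only a fraction $\gamma_g$ of group $g\in\{A,B\}$ can take the test. Their main result (Theorem 1) states that dropping the test improves diversity if and only if $\gamma_B$ is below a threshold. It also states that doing so improves the merit of the students admitted from group $g$ if and only if $\gamma_g$ is below another threshold.

**Research questions.** That theorem does not cover the merit of the whole class, which is the school's objective. It also holds capacity fixed and treats access as exogenous. We ask: *Where exactly are the thresholds, how does the decision depend on selectivity, and does a threshold survive when students decide for themselves whether to take the test?*

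**Contributions.** Theorem 1 gives exact access thresholds for diversity, group merit and overall merit, with no parametric assumptions and any number of groups. Theorem 2 gives a sharp bound on how often the better policy changes with capacity.

Theorem 3 extends the threshold characterization to strategic students. The usual monotonicity argument is unavailable here, because raising one group's cost can raise overall merit. We show that merit still crosses its test-free level at most once, under a condition on the other group's cost that cannot be relaxed in the Gaussian model.

Theorem 4 covers barriers, costs and all mixtures of the two with one sharp bound. In GLM's barrier model it gives a simple rule. A selective school loses no merit by requiring the test if each group's access is at least its *validity ratio*: the correlation between true and estimated skill without the test, divided by the same correlation with it. No lower level of access suffices in general.

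**Organization.** Section 2 presents the model and Section 3 our main tool. Section 4 treats access barriers, and Section 5 treats testing costs. Section 6 concludes. All proofs are in the Appendix.

### 1.1 Related Work

**Economics of discrimination and selection.** The model descends from Phelps (1972), and GLM is the closest work; we refer to its June 2026 version. GLM anticipate that their insights extend beyond Gaussian features, and they generalize their fixed-policy comparison, though not their Theorem 1. Parts (i) and (ii) of our Theorem 1 use their observation that the admission cutoff rises with access.

The strategic model, and the cutoff form of application decisions in its Gaussian case, are also due to GLM. Their two-school theorem involves cost thresholds, which they obtain by arguing that merit falls with cost and do not locate. Proposition 1 shows that this monotonicity fails with a single school.

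Self-selection under application costs is studied by Chade, Lewis and Smith (2014), Alonso (2014), and Adda and Ottaviani (2024). That the gain from selection is proportional to validity goes back to Brogden (1949).

**Fairness in admissions.** Emelianov et al. (2020, 2022) study selection with group-dependent noise and effort. Liu and Garg (2021) and Dessein, Frankel and Kartik (2023) analyze test-optional policies. Recent work considers competition on scores (Bentley, Sen and Ziani, 2026), retaking (Ling, Sen and Ziani, 2026), and signaling effort (Si and Zhou, 2026). To our knowledge, none of these papers contains the comparisons proved here.

## 2 Model

A unit mass of students is divided into $G\ge2$ groups with masses $\pi_g>0$. Each student has an integrable skill $q$, non-test features $\theta_{\rm sub}$, and a test score, which together with $\theta_{\rm sub}$ forms $\theta_{\rm full}$. We write $\mathbb P_g,\mathbb E_g$ for probability and expectation in group $g$, and $\mathbb E[U;E]$ for $\mathbb E[U\mathbf 1_E]$. The school's skill estimates without and with the test are
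$$X=\mathbb E_g[q\mid\theta_{\rm sub}],\qquad Y=\mathbb E_g[q\mid\theta_{\rm full}].$$
Thus $\mathbb E_g[Y\mid\theta_{\rm sub}]=X$. We assume that, in each group, $X$ and $Y$ have continuous, strictly increasing distribution functions on $\mathbb R$. Features may be correlated, and skill distributions may differ across groups.

**Admissions policy.** The school admits a mass $C\in(0,1)$. If it drops the test, everyone applies, and it admits the students with $X\ge t_0$, where $t_0$ fills the class. Let
$$a_g=\mathbb P_g(X\ge t_0),\qquad m_g=\mathbb E_g[X\mid X\ge t_0].$$

If it requires the test, each student faces a cost-to-valuation ratio $\kappa=c/v\in[0,\infty]$. Within group $g$, this ratio has distribution function $H_g$ and is independent of skill and features. Given a cutoff $t$, a student applies if and only if
$$\kappa\le\mathbb P_g(Y\ge t\mid\theta_{\rm sub}).$$
Let $\mathsf{Adm}$ be the event that she applies and $Y\ge t$. The cutoff is an *equilibrium* if $\sum_g\pi_g\mathbb P_g(\mathsf{Adm})=C$. We assume $C<\sum_g\pi_g\mathbb P_g(\kappa<1)$. The equilibrium exists and is unique in the setting of each of our theorems, as the proofs show.

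Two cases are GLM's.

- *Barriers:* a fraction $\gamma_g\in(0,1]$ of group $g$ has $\kappa=0$, and the rest has $\kappa=\infty$.
- *Strategic students:* everyone in group $g$ has $\kappa=\kappa_g\in[0,1)$.

**Merit and diversity.** A group's *merit* is the mean skill of its admitted students. *Overall merit* is $V/C$, where $V$ is the total admitted skill:
$$V_{\rm sub}=\sum_g\pi_ga_gm_g,\qquad V_{\rm full}=\sum_g\pi_g\mathbb E_g[Y;\mathsf{Adm}].$$
With two groups, *diversity* is group $B$'s share of the seats.

**The Gaussian model.** Let $Z$ be standard Normal, with density $\phi$ and distribution function $\Phi$. Normalize mean skill to zero. GLM's information structure then gives $X\sim\mathcal N(0,s_g^2)$, with $Y-X\sim\mathcal N(0,\rho_g^2)$ independent of $\theta_{\rm sub}$. Every choice of positive $s_g,\rho_g$ arises from two features and a large enough skill variance. Put
$$\tilde\sigma_g^2=s_g^2+\rho_g^2,\qquad r_g=\frac{s_g}{\tilde\sigma_g}=\frac{\operatorname{corr}_g(q,X)}{\operatorname{corr}_g(q,Y)}.$$
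We call $r_g$ the *validity ratio*. Group $A$ is *better measured* if $s_A>s_B$ and $\tilde\sigma_A>\tilde\sigma_B$. The school is *selective* if $t\ge0$. Under barriers, this means that it admits at most half of its applicants.

## 3 Intuition: The price of a seat

Suppose that each seat costs the school $z$ units of skill. A student with estimate $X$ is then worth $(X-z)^+$. Define
$$W_{\rm sub}(z)=\sum_g\pi_g\mathbb E_g(X-z)^+,\qquad W_{\rm full}(z)=\sum_g\pi_g\gamma_g\mathbb E_g(Y-z)^+,$$
the latter for the barrier model. The first part of the next lemma is the standard variational formula for a tail mean (Rockafellar and Uryasev, 2000).

**Lemma 1 (Pricing seats).** *We have $V_{\rm sub}=\min_z\{zC+W_{\rm sub}(z)\}$, attained at $t_0$. Under barriers, $V_{\rm full}=\min_z\{zC+W_{\rm full}(z)\}$, attained at $t$. For any cost distributions, any equilibrium and any $z$,*
$$V_{\rm full}-V_{\rm sub}\ \ge\ \sum_g\pi_g\Big(\mathbb E_g[Y-z;\mathsf{Adm}]-\mathbb E_g(X-z)^+\Big).\tag{1}$$

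Inequality (1) separates groups that otherwise interact through capacity. To show that the test is worth requiring, it suffices to find one price at which it is worth requiring in every group. Under barriers, the right price is the cutoff $t$. With strategic students it can exceed $t$, because a lower cutoff attracts new applicants who then score well above it.

## 4 Analysis of the barrier model

### 4.1 Exact access thresholds

Write $\bar F_g(z)=\mathbb P_g(Y\ge z)$.

**Theorem 1 (Dropping tests with barriers).** *Fix a group $g$ and all parameters except $\gamma_g$.*

*(i) Diversity level: If $\sum_{h\ne g}\pi_h\gamma_h\le C-\pi_ga_g$, dropping the test never raises group $g$'s share of the seats. Otherwise, let $z_g$ solve $\sum_{h\ne g}\pi_h\gamma_h\bar F_h(z_g)=C-\pi_ga_g$. The share rises if and only if*
$$\gamma_g<\frac{a_g}{\bar F_g(z_g)}.$$

*(ii) Group merit: There is a unique $w_g$ with $\mathbb E_g[Y\mid Y\ge w_g]=m_g$. Dropping the test raises group $g$'s merit if and only if*
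$$\gamma_g<\frac{C-\sum_{h\ne g}\pi_h\gamma_h\bar F_h(w_g)}{\pi_g\bar F_g(w_g)}.$$

*(iii) Overall merit: Dropping the test raises overall merit if and only if*
$$\gamma_g<\sup_z\frac{V_{\rm sub}-zC-\sum_{h\ne g}\pi_h\gamma_h\mathbb E_h(Y-z)^+}{\pi_g\mathbb E_g(Y-z)^+}.$$
*The access vectors at which requiring the test is weakly better form a convex set.*

Parts (i) and (ii) contain GLM's Theorem 1. Part (iii) also covers a school that values diversity by attaching a bonus $\lambda_g$ to each admitted student of group $g$: replace $q$ by $q+\lambda_g$.

The formulas differ from GLM's even in the Gaussian case. Their closed forms treat the mixture of the two groups' estimates as one Normal distribution with the same variance, which is not exact when precisions differ. For example, take equal groups, full access, $C=1/4$ and $\tilde\sigma_B\to0$. The true cutoff tends to $0$, whereas that substitution gives $\Phi^{-1}(3/4)\,\tilde\sigma_A/\sqrt2$.

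### 4.2 The role of selectivity

One might expect that if a school gains from the test, so does every more selective school. We now determine how far this can fail. A function has $n$ *sign changes* if $n+1$ is the largest number of increasing points at which it takes nonzero values of alternating sign.

**Theorem 2 (Selectivity).** *In the Gaussian model with barriers, let $\Delta(C)=V_{\rm full}-V_{\rm sub}$ for $0<C\le\frac12\sum_g\pi_g\gamma_g$.*

*(i) Upper bound: $\Delta$ is positive for small $C$. It has at most as many sign changes as the step function*
$$\omega(u)=\sum_g\pi_g\big(\gamma_g\mathbf 1\{u<\tilde\sigma_g\}-\mathbf 1\{u<s_g\}\big),\qquad u>0,$$
*and hence at most $2G-1$.*

*(ii) Single crossing: $\Delta$ has at most one sign change if $\max_gs_g\le\min_g\tilde\sigma_g$. The same holds with two groups if $\gamma_A=1$ and $s_A\ge s_B$.*

*(iii) Sharpness: For every $G$, some instance with all $\gamma_g=1/2$ has $2G-1$ sign changes.*

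The expectation is therefore correct when the better-measured group has full access. In general it is not. With two groups, as capacity grows, the better policy can be to require the test, then to drop it, then to require it, and then to drop it again.

## 5 Extensions: Strategic students and general costs

### 5.1 Cost thresholds

Consider two groups of strategic students. We replace Normality by the following condition, which the Gaussian model satisfies.

**Assumption 1 (Monotone likelihood ratios).** *In each group, the law of $Y$ given $\theta_{\rm sub}$ depends only on $X$. Given $X=x$, it has mean $x$ and a positive, jointly continuous density $f_g(y\mid x)$. For $x<x'$, the ratio $f_g(y\mid x')/f_g(y\mid x)$ is strictly increasing in $y$. The probability $Q_g(z\mid x)=\mathbb P_g(Y\ge z\mid X=x)$ tends to $0$ as $x\to-\infty$ and to $1$ as $x\to\infty$.*

Let $\kappa_g^\circ=\inf_xQ_g(x\mid x)$, the smallest probability that the test raises a student's estimate. In the Gaussian model, $\kappa_g^\circ=1/2$. If the conditional densities are log-concave, then $\kappa_g^\circ\ge1/e$, because a log-concave random variable exceeds its mean with probability at least $1/e$ (Grünbaum, 1960; Lovász and Vempala, 2007).

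We say that a metric *has threshold* $k\in[0,1]$ if dropping the test strictly lowers it when $\kappa_B<k$ and strictly raises it when $\kappa_B>k$.

**Theorem 3 (Dropping tests with strategic students).** *Under Assumption 1, fix all parameters except $\kappa_B$.*

*(i) Diversity level: Diversity has a threshold $\bar\kappa$.*

*(ii) Group merit: Group $A$'s merit has a threshold, which is at least $\bar\kappa$. For $\kappa_B>\bar\kappa$, dropping the test lowers group $B$'s merit. It never raises the merit of both groups.*

*(iii) Overall merit: If $\kappa_A\le\kappa_A^\circ$, overall merit has a threshold $\hat\kappa\ge\max\{\bar\kappa,\kappa_B^\circ\}$.*

*(iv) Sharpness: For every $\kappa_A\in(1/2,1)$, there is a Gaussian instance with $A$ better measured in which overall merit has no threshold. Dropping the test raises it at $\kappa_B=\kappa_A$ and lowers it at some larger $\kappa_B$.*

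The order of the thresholds in Part (iii) leaves three regimes. Below $\bar\kappa$, requiring the test is better for both diversity and overall merit. Between $\bar\kappa$ and $\hat\kappa$, dropping it gains diversity and loses merit. Above $\hat\kappa$, dropping it improves both.

Part (iii) does not follow from monotonicity.

**Proposition 1 (Higher costs can raise merit).** *In every two-group Gaussian instance with $\kappa_A>0$, $V_{\rm full}$ is strictly larger for all sufficiently small $\kappa_B>0$ than for $\kappa_B=0$.*

A small cost deters only those $B$ students who would at best barely clear the cutoff. The cutoff falls, which attracts $A$ students who clear it by more when they succeed. The proof of Part (iii) shows that whenever this replacement could be profitable, some price in (1) already certifies that requiring the test is better.

### 5.2 A sharp guarantee for any cost distribution

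We return to any number of groups and arbitrary $H_g$. Our first result does not need Assumption 1.

**Proposition 2 (Moderate costs).** *If $\kappa\le\mathbb P_g(Y\ge X\mid\theta_{\rm sub})$ almost surely in every group, then $V_{\rm full}\ge V_{\rm sub}$ in every equilibrium.*

In the Gaussian model, then, costs of at most half the value of admission never justify dropping the test on merit, however unequally they fall. To handle larger costs and barriers, let $\psi(u)=\mathbb E(u+Z)^+=u\Phi(u)+\phi(u)$. For a cost distribution $H$ and $r\in(0,1)$, define
$$\Lambda_H(r)=\frac{\mathbb E\big[H(\Phi(bZ))\,\psi(bZ)\big]}{\mathbb E(bZ)^+},\qquad b=\frac r{\sqrt{1-r^2}}.$$
This is the ratio of a group's admitted skill with and without the test when both cutoffs equal the population mean.

**Theorem 4 (Worst-case loss from requiring the test).** *Consider the Gaussian model, with skill measured from its mean.*

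*(i) Guarantee: For every selective school,*
$$V_{\rm full}\ge\beta\,V_{\rm sub},\qquad \beta=\min\Big\{1,\ \min_g\ \inf_{0<r\le r_g}\Lambda_{H_g}(r)\Big\}.$$

*(ii) Sharpness: Fix $H$ and $r$. Among selective two-group markets in which $A$ tests for free, $H_B=H$ and $r_B=r$, the ratio $V_{\rm full}/V_{\rm sub}$ comes arbitrarily close to $\Lambda_H(r)$.*

*(iii) Unequal precisions: If $\Lambda_H(r)<1$, one of these markets has $A$ better measured and $V_{\rm full}<V_{\rm sub}$.*

The guarantee depends on neither capacity nor group sizes. When $\beta<1$, it is the exact worst case over selective markets in which $A$ tests for free and $B$ has a given cost distribution and a given upper bound on its validity ratio.

**Corollary 1 (How much access is enough).** *Suppose a fraction $\gamma_g$ of each group can take the test, at one of the costs below, and the rest cannot. If every group meets its condition, requiring the test is weakly better for overall merit at every selective school. If a group violates its condition, there is a selective market containing that group in which dropping the test is strictly better.*

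| Cost for students with access | $\Lambda_H(r)$ | Condition |
|---|---|---|
| zero | $\gamma/r$ | $\gamma_g\ge r_g$ |
| $v/2$ | $\gamma(1+r)/(2r)$ | $\gamma_g\ge 2r_g/(1+r_g)$ |
| uniform on $[0,v]$ | $\gamma(1+r^2)/(2r)$ | $\gamma_g\ge 2r_g/(1+r_g^2)$ |

*For any fixed cost above $v/2$, $\Lambda_H(r)\to0$ as $r\to0$.*

The first row is GLM's barrier model. For instance, if the test raises the correlation with skill from $0.5$ to $0.6$ in each group, access of $5/6$ suffices. The last statement shows that the worst case is discontinuous. At cost $v/2$ and full access, requiring the test loses nothing. At any higher cost, it can lose almost the entire gain from selection.

## 6 Conclusion

The threshold structure identified by GLM holds for general distributions and extends to the merit of the whole class. With strategic students it survives the loss of monotonicity, provided that the other group's cost is moderate. Barriers and costs nonetheless have different implications. Any barrier can justify dropping a sufficiently uninformative test, whereas in the Gaussian model costs up to half the value of admission never do.

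Our results have limits. Theorems 2 and 4 assume Gaussian estimates and a selective school, and Theorem 3 assumes two groups with one cost each. Like GLM, we take access to be independent of skill and assume that students know their admission chances. We do not study individual fairness.

## Appendix: Proofs of statements

### A.1 Prices and access thresholds (Proofs from Sections 3 and 4.1)

**Proof of Lemma 1.** For every $z$,
$$V_{\rm sub}=zC+\sum_g\pi_g\mathbb E_g[X-z;X\ge t_0]\le zC+W_{\rm sub}(z),$$
with equality at $z=t_0$. The same argument applies to $V_{\rm full}$ under barriers. In any equilibrium, $V_{\rm full}=zC+\sum_g\pi_g\mathbb E_g[Y-z;\mathsf{Adm}]$. Subtracting gives (1). ∎

**Proof of Theorem 1.** The function $N(z)=\sum_h\pi_h\gamma_h\bar F_h(z)$ decreases continuously and strictly from $\sum_h\pi_h\gamma_h>C$ to $0$. The equilibrium cutoff is the unique solution of $N(t)=C$, and
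$$t<z\iff N(z)<C.\tag{2}$$

*Part (i).* Dropping the test raises group $g$'s share exactly when the other groups hold more than $C-\pi_ga_g$ seats with the test. In the first case they have too few applicants for this. In the second, $z_g$ exists because $C-\pi_ga_g>0$, and the condition is $t<z_g$. By (2), this is equivalent to $\pi_g\gamma_g\bar F_g(z_g)<\pi_ga_g$.

*Part (ii).* The function $z\mapsto\mathbb E_g[Y\mid Y\ge z]$ increases continuously and strictly from $\mathbb E_gY=\mathbb E_gX$ to infinity. Since $m_g>\mathbb E_gX$, the point $w_g$ exists and is unique. Dropping the test raises the group's merit exactly when $t<w_g$. Now apply (2).

*Part (iii).* By Lemma 1, $V_{\rm full}<V_{\rm sub}$ exactly when $zC+W_{\rm full}(z)<V_{\rm sub}$ for some $z$. Since $\mathbb E_g(Y-z)^+>0$, solving for $\gamma_g$ gives the formula. Finally, $V_{\rm full}$ is a minimum of affine functions of the access vector. It is therefore concave, and its superlevel sets are convex. ∎

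### A.2 Selectivity (Proof of Theorem 2)

We use Descartes' rule of signs for Laplace transforms (Karlin, 1968). If $k$ is integrable and piecewise continuous on $(0,\infty)$ and has $n$ sign changes, then $\lambda\mapsto\int_0^\infty e^{-\lambda y}k(y)\,dy$ has at most $n$ sign changes on $[0,\infty)$.

Let $D=W_{\rm full}-W_{\rm sub}$. At each capacity in the stated range, both cutoffs are nonnegative, and Lemma 1 gives
$$D(t)\le\Delta(C)\le D(t_0).\tag{3}$$

**Proof of Part (i).**

*Step 1: $\Delta$ has no more sign changes than $D$ has on $[0,\infty)$.* Suppose that $\Delta$ alternates in sign at $C_1<\dots<C_n$. Let $z_i\ge0$ be the cutoff, at capacity $C_i$, of the policy with lower merit. By (3), $D(z_i)$ has the sign of $\Delta(C_i)$.

By Lemma 1, $z_i$ minimizes $zC_i+\min\{W_{\rm full}(z),W_{\rm sub}(z)\}$. Adding the optimality inequalities for $i$ and $i+1$ gives $(z_i-z_{i+1})(C_i-C_{i+1})\le0$. Hence $z_i\ge z_{i+1}$, and the inequality is strict because the signs of $D$ differ.

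*Step 2: $D$ has no more sign changes than $\omega$.* For $z\ge0$, the function $s\mapsto\mathbb E(sZ-z)^+$ vanishes at $0$ and has derivative $\phi(z/s)$. Therefore
$$D(z)=\int_0^\infty\phi(z/u)\,\omega(u)\,du.$$
After the substitution $y=1/(2u^2)$, this is a Laplace transform in $\lambda=z^2$, so Descartes' rule applies. The function $\omega$ has at most $2G$ nonzero steps, and so at most $2G-1$ sign changes.

*Step 3: Small capacities.* The last nonzero step of $\omega$ ends at $\max_g\tilde\sigma_g$ and is positive. It dominates the integral as $z\to\infty$, so $D(z)>0$ for large $z$. Since $t\to\infty$ as $C\to0$, (3) gives $\Delta(C)>0$ for small $C$. ∎

**Proof of Part (ii).** In the first case, $\omega$ is nondecreasing below $\min_g\tilde\sigma_g$ and nonnegative from there on. In the second, it is nonpositive below $s_B$ and nonnegative from there on. Either way it has at most one sign change. ∎

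**Proof of Part (iii).**

*Step 1: We make $D$ alternate.* Let $d(z)=\frac12\mathbb E(Z-z)^+-\mathbb E(rZ-z)^+$. Choose $r<1$ so close to $1$ that $d(1)<0$. Since $r<1$, there is $\zeta>1$ with $d(\zeta)>0$. For $g=1,\dots,G$, set
$$\gamma_g=\tfrac12,\qquad\tilde\sigma_g=L^g,\qquad s_g=rL^g,\qquad\pi_g=c_LL^{-2g},$$
where $c_L$ normalizes the masses. The function $d$ is bounded on $[0,\infty)$ and decays faster than any power. Hence, for $y\in\{1,\zeta\}$,
$$\frac{L^g}{c_L}D(L^gy)=\sum_hL^{g-h}d(L^{g-h}y)\longrightarrow d(y)\quad\text{as }L\to\infty.$$
For large $L$, then, $D$ alternates in sign at the increasing points $L,\zeta L,\dots,L^G,\zeta L^G$. Call them $z_1,\dots,z_{2G}$.

*Step 2: We convert these prices into capacities.* The convex function $W=\max\{W_{\rm full},W_{\rm sub}\}$ is differentiable at each $z_i$, because $D(z_i)\ne0$. The numbers $C_i=-W'(z_i)$ are positive and nonincreasing in $i$. Since $D(z_1)<0$,
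$$C_1=\sum_h\pi_h\mathbb P_h(X\ge L)\longrightarrow1-\Phi(1/r)<\tfrac14,$$
so all $C_i$ lie in the stated range for large $L$.

At capacity $C_i$, we have $t=z_i$ if $D(z_i)>0$, and $t_0=z_i$ if $D(z_i)<0$. By (3), $\Delta(C_i)$ has the sign of $D(z_i)$. Thus the $C_i$ are distinct, and $\Delta$ has $2G-1$ sign changes. ∎

### A.3 Strategic students (Proofs from Section 5.1)

Under Assumption 1, $Q_g(z\mid x)$ is continuous (by Scheffé's lemma), strictly increasing in $x$, and strictly decreasing in $z$. A student in group $g$ therefore applies exactly when $X\ge x_g$, where $Q_g(t\mid x_g)=\kappa_g$. If $\kappa_g=0$, set $x_g=-\infty$.

**Lemma 2 (Comparative statics).** *There is a unique equilibrium. Let primes denote the equilibrium at a cost $\kappa_B'>\kappa_B$. Then $t'<t$, $x_A'\le x_A$ and $x_B'>x_B$, and group $B$ holds strictly fewer seats.*

*Proof.* At a candidate cutoff $z$, the admitted fraction of group $g$ is
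$$n_g(z)=\mathbb E_g\big[Q_g(z\mid X);\,Q_g(z\mid X)\ge\kappa_g\big].$$
The event $Q_g(z\mid X)=\kappa_g$ is null, so $n_g$ is continuous by dominated convergence. It decreases strictly from $1$ to $0$, which gives existence and uniqueness.

Because $X$ has full support, $n_g(z)$ is also strictly decreasing in $\kappa_g$. Hence $t'<t$, and so $x_A'\le x_A$. Group $A$ gains seats, so group $B$ loses seats. Since the cutoff has fallen, this requires $x_B'>x_B$. ∎

At an equilibrium, let $\eta_g(x)=\mathbb E_g[Y\mid Y\ge t,X=x]$. Truncation preserves the likelihood ratio order, so $\eta_g$ is strictly increasing. Also, $\eta_g(x)>\max\{t,x\}$. Define
$$p_g=\eta_g(x_g),\qquad I_g=\big[\max\{t,x_g\},\,p_g\big],$$
with $p_g=t$ if $x_g=-\infty$. Thus $p_g$ is the expected skill of a marginal applicant who is admitted, and the interval $I_g$ is nonempty.

**Lemma 3 (Prices that favor the test).** *For every $z\in I_g$,*
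$$\mathbb E_g[Y-z;\mathsf{Adm}]>\mathbb E_g(X-z)^+.$$
*In particular, $V_{\rm full}>V_{\rm sub}$ whenever $I_A$ and $I_B$ intersect.*

*Proof.* Condition on $X=x$. If $x<x_g$, both sides vanish, since $z\ge x_g$. If $x>x_g$, the left side can be written in two ways:
$$Q_g(t\mid x)\big(\eta_g(x)-z\big)=(x-z)+\mathbb E_g[z-Y;\,Y<t\mid X=x].$$
The first expression is positive because $\eta_g(x)>p_g\ge z$. The second exceeds $x-z$ because $z\ge t$. So the left side exceeds $(x-z)^+$. Integrating over $x$ proves the inequality, and (1) gives the last claim. ∎

**Lemma 4 (Seats and group merit).** *If $\mathbb P_g(\mathsf{Adm})\le a_g$, dropping the test strictly lowers group $g$'s merit.*

*Proof.* Choose $x\ge t_0$ with $\mathbb P_g(X\ge x)=\mathbb P_g(\mathsf{Adm})$, and take any $z\in I_g$. By Lemma 3, $\mathbb E_g[Y-z;\mathsf{Adm}]>\mathbb E_g[X-z;X\ge x]$. Dividing by the common probability gives
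$$\mathbb E_g[Y\mid\mathsf{Adm}]>\mathbb E_g[X\mid X\ge x]\ge m_g.\qquad∎$$

**Lemma 5 (Exchange).** *Raise $\kappa_B$ to any $\kappa_B'>\kappa_B$. The students who lose their seats have mean skill greater than $p_B$. In each group, any students who gain seats have mean skill at most $p_A$. In particular, $V'_{\rm full}<V_{\rm full}$ if $p_B\ge p_A$.*

*Proof.* By Lemma 2, the students who lose seats are those in $B$ with $x_B\le X<x_B'$ and $Y\ge t$. They have positive mass, and their mean exceeds $p_B$ because $\eta_B(x)>p_B$ for $x>x_B$.

The students who gain seats are of two kinds. The first kind has $t'\le Y<t\le p_A$. The second belongs to $A$ and has $x_A'\le X<x_A$ and $Y\ge t$. This kind is absent if $\kappa_A=0$, and otherwise has mean at most $\eta_A(x_A)=p_A$. The masses gained and lost are equal, which gives the last claim. ∎

**Proof of Theorem 3, Part (i).** By Lemma 2, diversity with the test is strictly decreasing in $\kappa_B$. Diversity without it does not depend on $\kappa_B$. ∎

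**Proof of Part (ii).** The admitted $A$ students have mean skill greater than $p_A$. When $\kappa_B$ rises, they keep their seats, and by Lemmas 2 and 5 they are joined by a positive mass of $A$ students with mean at most $p_A$. So group $A$'s merit with the test is strictly decreasing in $\kappa_B$ and has a threshold.

If $\kappa_B<\bar\kappa$, Lemma 4 applies to $A$, so this threshold is at least $\bar\kappa$. If $\kappa_B>\bar\kappa$, Lemma 4 applies to $B$. Since the number of seats is fixed, it always applies to at least one group. ∎

**Proof of Part (iii).** Consider any $\kappa_B$ at which $V_{\rm full}\le V_{\rm sub}$.

*Step 1: We show that $p_B>x_B>p_A\ge t$.* Since $Q_A(t\mid t)\ge\kappa_A^\circ\ge\kappa_A$, we have $x_A\le t$, so $I_A=[t,p_A]$. If $x_B\le p_A$, then $\max\{t,x_B\}$ lies in both $I_A$ and $I_B$, contradicting Lemma 3. Hence $x_B>p_A$, and $p_B=\eta_B(x_B)>x_B$.

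*Step 2: We show that a threshold exists.* By Step 1 and Lemma 5, $V'_{\rm full}<V_{\rm full}\le V_{\rm sub}$ at every larger cost. Therefore
$$\hat\kappa=\inf\{\kappa_B:V_{\rm full}\le V_{\rm sub}\}$$
is a threshold, where we set $\hat\kappa=1$ if the set is empty.

*Step 3: We bound the threshold.* Since $x_B>t$, we have $\kappa_B=Q_B(t\mid x_B)>Q_B(t\mid t)\ge\kappa_B^\circ$.

Next suppose that $x_B\le t_0$. Then $x_A\le t<x_B\le t_0$, so every student with $X\ge t_0$ applies. It follows that
$$V_{\rm full}-tC\ge\sum_g\pi_g\mathbb E_g[(Y-t)^+;X\ge t_0]>\sum_g\pi_g\mathbb E_g[Y-t;X\ge t_0]=V_{\rm sub}-tC,$$
a contradiction. Thus $x_B>t_0$, and group $B$ holds fewer seats with the test than without it. So $\kappa_B\ge\bar\kappa$. Taking the infimum over such $\kappa_B$ gives both bounds. ∎

**Proof of Part (iv).** In the Gaussian model, $x_g=t+\rho_g\Phi^{-1}(\kappa_g)$. Let $u=\Phi^{-1}(\kappa_A)>0$, and take
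$$\pi_A=\pi_B=\tfrac12,\quad C=\tfrac14,\quad s_A=2,\quad s_B=1,\quad\rho_A=1/\varepsilon,\quad\rho_B=\varepsilon.$$
Without the test, the school could admit the top half of group $A$. Hence $V_{\rm sub}\ge\phi(0)$.

Let $\kappa_B=\kappa_A$ and $\varepsilon\to0$. At the candidate cutoff $-1$, the mass admitted from $B$ alone tends to $\Phi(1)/2>C$. So $t>-1$ for small $\varepsilon$. Applying the Cauchy–Schwarz inequality to group $A$,
$$V_{\rm full}\le\tfrac12\mathbb E_BY^++\tfrac12\tilde\sigma_A\,\mathbb P_A(X\ge u/\varepsilon-1)^{1/2}\longrightarrow\tfrac12\phi(0).$$
We can thus fix $\varepsilon<1$ with $V_{\rm full}<V_{\rm sub}$. Group $A$ is better measured in this instance.

Now let $\kappa_B=\Phi(u/\varepsilon^2)>\kappa_A$. Then $x_A=x_B$, so $I_A$ and $I_B$ share their left endpoint. By Lemma 3, $V_{\rm full}>V_{\rm sub}$. ∎

**Proof of Proposition 1.** Compare $\kappa_B=0$ with $\kappa_B'\to0$, and put $\delta=t-t'>0$. The functions $n_B$ converge pointwise, so $\delta\to0$. Also, $x_A'=x_A-\delta$ and $x_B'\to-\infty$. The densities of $X$ and $Y$ are bounded, so the mass exchanged in Lemma 5 is $O(\delta)$.

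We total $Y-t$ over each set in the proof of that lemma.

- The students who lose seats contribute $o(\delta)$. Indeed, the Normal mean excess over a high level tends to zero, so $\eta_B(x_B')\to t$.
- The first kind of entrant contributes $O(\delta^2)$ in absolute value.
- The second kind contributes $\pi_A\mathbb E_A[(Y-t)^+;\,x_A-\delta\le X<x_A]$. Since $x_A$ is finite, this is at least $c\delta$ for some constant $c>0$.

Hence $V'_{\rm full}-V_{\rm full}\ge c\delta-o(\delta)>0$. ∎

### A.4 General costs (Proofs from Section 5.2)

**Proof of Proposition 2.** If $X\ge t$, then $\mathbb P_g(Y\ge t\mid\theta_{\rm sub})\ge\mathbb P_g(Y\ge X\mid\theta_{\rm sub})\ge\kappa$, so the student applies. Therefore
$$\mathbb E_g[Y-t;\mathsf{Adm}]\ge\mathbb E_g[(Y-t)^+;X\ge t]\ge\mathbb E_g[Y-t;X\ge t]=\mathbb E_g(X-t)^+.$$
Apply (1) with $z=t$. ∎

**Proof of Theorem 4.** Let $U_g=(X-t)/\rho_g$. This variable is Normal with mean $-t/\rho_g$ and standard deviation $b_g=r_g/\sqrt{1-r_g^2}$. A student applies with probability $H_g(\Phi(U_g))$.

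The admitted fraction $\mathbb E_g[H_g(\Phi(U_g))\Phi(U_g)]$ is continuous in $t$. It decreases from $\mathbb P_g(\kappa<1)$ to $0$, strictly unless it vanishes identically. So there is a unique equilibrium, and
$$V_{\rm full}=tC+\sum_g\pi_g\rho_g\,\mathbb E_g\big[H_g(\Phi(U_g))\,\psi(U_g)\big].\tag{4}$$
Each expectation in (4) is continuous in $t$, since it integrates a fixed function of linear growth against a shifted Normal density.

**Proof of Part (i).** Fix $g$, and let $h(u)=H_g(\Phi(u))\psi(u)-\beta u^+$. By the definition of $\beta$,
$$\int h(u)\,e^{-u^2/(2b^2)}\,du\ge0\qquad\text{for all }0<b\le b_g.\tag{5}$$

*Step 1: We show that $\mathbb E_gh(U_g)\ge0$.* The density of $U_g$ is proportional to $e^{-\alpha u-u^2/(2b_g^2)}$, where $\alpha=t/(\rho_gb_g^2)\ge0$. Since $h\ge0$ on the negative half-line, replacing $e^{-\alpha u}$ by $e^{-\alpha|u|}$ can only lower the integral of $h$.

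The classical integral $\int_0^\infty e^{-x^2/2-c^2/(2x^2)}dx=\sqrt{\pi/2}\,e^{-|c|}$ gives $e^{-\alpha|u|}=\mathbb E\,e^{-\alpha^2u^2/(2Z^2)}$. Since $h$ has linear growth, Fubini's theorem yields
$$\int h(u)\,e^{-\alpha u-u^2/(2b_g^2)}du\ \ge\ \mathbb E\int h(u)\exp\Big(-\frac{u^2}2\Big(\frac1{b_g^2}+\frac{\alpha^2}{Z^2}\Big)\Big)du.$$
The inner integral is nonnegative by (5).

*Step 2: We sum over groups.* By (4), Step 1, $t\ge0$ and Lemma 1,
$$V_{\rm full}\ge tC+\beta W_{\rm sub}(t)\ge\beta\big(tC+W_{\rm sub}(t)\big)\ge\beta V_{\rm sub}.\qquad∎$$

**Proof of Part (ii).** Let $b=r/\sqrt{1-r^2}$, and take
$$\pi_B=C=\tfrac14,\qquad s_B=b,\qquad\rho_B=1,\qquad s_A=\rho_A=\varepsilon\to0.$$
At cutoff $0$, group $A$ alone supplies mass $3/8>C$ under either policy, so both cutoffs are positive. At any fixed positive cutoff, the admitted mass has limit superior at most $1/8<C$. Hence both cutoffs tend to $0$, and so does group $A$'s contribution to total skill. By (4) and Lemma 1,
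$$V_{\rm full}\to\tfrac14\mathbb E[H(\Phi(bZ))\psi(bZ)],\qquad V_{\rm sub}\to\tfrac14\mathbb E(bZ)^+.\qquad∎$$

**Proof of Part (iii).** Keep $s_B=b$ and $\rho_B=1$. The function
$$\Gamma(z)=\mathbb E[H(\Phi(bZ-z))\psi(bZ-z)]-\mathbb E(bZ-z)^+$$
is continuous and negative at $0$. Fix $z>0$ with $\Gamma(z)<0$, and fix $s_A>\tilde\sigma_B$, so that $A$ is better measured. Let $\pi_B=\rho_A=\varepsilon$, and choose $C$ so that $t=z$.

Since $\tilde\sigma_A-s_A=O(\varepsilon^2)$, equation (4) and the capacity constraint give
$$V_{\rm full}=zC+W_{\rm sub}(z)+\varepsilon\Gamma(z)+O(\varepsilon^2),\qquad C+W_{\rm sub}'(z)=O(\varepsilon).$$
Near $z$, the second derivative $W_{\rm sub}''$ is bounded away from zero, uniformly for small $\varepsilon$. As $C+W_{\rm sub}'(t_0)=0$, it follows that $t_0-z=O(\varepsilon)$. By convexity,
$$V_{\rm sub}\ge zC+W_{\rm sub}(z)+\big(C+W_{\rm sub}'(z)\big)(t_0-z)=zC+W_{\rm sub}(z)+O(\varepsilon^2).$$
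Thus $V_{\rm full}-V_{\rm sub}\le\varepsilon\Gamma(z)+O(\varepsilon^2)$, which is negative for small $\varepsilon$. ∎

**Proof of Corollary 1.** The denominator of $\Lambda_H$ is $b\phi(0)$, and access $\gamma$ multiplies the numerator by $\gamma$. It remains to compute the numerators at $\gamma=1$.

*Zero cost.* A sum of independent Normal variables is Normal, so $\mathbb E\psi(bZ)=\sqrt{1+b^2}\,\phi(0)$.

*Cost $v/2$.* Since $\psi(u)-\psi(-u)=u$,
$$\mathbb E[\psi(bZ);Z\ge0]=\tfrac12\big(\sqrt{1+b^2}+b\big)\phi(0).$$

*Uniform cost.* By symmetry, $\mathbb E[\phi(bZ)\Phi(bZ)]=\frac12\mathbb E\phi(bZ)=\phi(0)/(2\sqrt{1+b^2})$. Integration by parts gives $\mathbb E[bZ\,\Phi(bZ)^2]=2b^2\,\mathbb E[\phi(bZ)\Phi(bZ)]$. Adding,
$$\mathbb E[\Phi(bZ)\psi(bZ)]=\frac{(1+2b^2)\,\phi(0)}{2\sqrt{1+b^2}}.$$

Substituting $r=b/\sqrt{1+b^2}$ gives the table. All three expressions decrease in $r$ on $(0,1)$, so the infimum in Theorem 4(i) is attained at $r_g$, and each condition says that $\Lambda_{H_g}(r_g)\ge1$. Sufficiency follows from Theorem 4(i), and necessity from Theorem 4(iii).

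Finally, for a fixed cost ratio $\kappa\in(1/2,1)$, the numerator is $\mathbb E[\psi(bZ);\,bZ\ge\Phi^{-1}(\kappa)]$. Since $\Phi^{-1}(\kappa)>0$, the Normal tail bound shows that this is $o(b)$ as $b\to0$. For $\kappa\ge1$, the numerator is zero. ∎
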